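\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[breaklinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Mafia game by inclusion--exclusion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the basic model of the party game Mafia there are no special roles, a uniformly random player is lynched each day, and a citizen is killed each night. For this model Migda{\l} used generating functions to find closed formulas for the distribution of the number of surviving mafia members and for the chance that the mafia wins.

We give a simpler proof of both formulas. When the citizens are too numerous to run out in the given time, the first formula is the inclusion--exclusion principle. Both of its sides are rational functions of the number of players, so it holds in general. The second formula is a special case of the first. We also recover the parity-dependent asymptotics of the winning chance, both for a mafia of fixed size and for one proportional to the square root of the number of players.
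\end{abstract}

\section{Introduction}

Mafia, or Werewolf, is played by a hidden group, the mafia, against the remaining players, the citizens. By day everybody votes on whom to lynch, and by night the mafia kills a citizen. Each side tries to outlive the other. We study the version with no special roles and with uniformly random lynching.

Two questions about it were answered exactly by Migda{\l} \cite{Migdal}:
\begin{itemize}
\item With what probability $p_m(t)$ are exactly $m$ mafia members alive after $t$ turns?
\item With what probability $w(n,m)$ does a mafia of size $m$ win a game of $n$ players?
\end{itemize}
His answers, equations (14) and (23) of \cite{Migdal}, are alternating sums of ratios of double factorials. To obtain them he passes to a generating function, writes one turn as a differential operator, diagonalizes these operators and extracts coefficients. He also argues that the impossible states, in which the mafia outnumbers the living players, do not affect the others.

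We prove the same formulas, in their full range, without these computations. The idea is to add citizens until the end of the game is out of reach. The chance that $i$ given mafia members survive is then a plain product, and the alternating sum is inclusion--exclusion. The extra citizens can be removed again because a rational function is determined by its values at large integers.

The model is due to Braverman, Etesami and Mossel \cite{BEM}, who showed that a balanced game needs a mafia of order $\sqrt n$. Yao \cite{Yao} gave further bounds. The products that we use occur in \cite[Appendix~A]{Migdal} as products of eigenvalues, and the case $i=2$ corresponds to a martingale in \cite{BEM}. Stock and da Silva \cite{Stock} start from the case $i=1$ and then treat the mafia members as approximately independent. Huang and Xiao \cite{Huang} deduce from Migda{\l}'s formula the limit of $w(n,m)$ for even $n$ and $m$ of order $\sqrt n$. They also report a working paper, which we have not seen, with limits for both parities when ties go to the mafia. We know of no proof of the exact formulas other than the one in \cite{Migdal}.

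Both of our tools are classical. Inclusion--exclusion is in \cite[Chapter~IV]{Feller}. Checking an identity only for large values of a parameter is the ``polynomial argument'' of \cite[Section~5.1]{GKP}, and it is used in a similar way in rook theory \cite{GJW}. Our contribution is only the proof that they give when combined.

Section~\ref{s:model} fixes the definitions, and Section~\ref{s:one} treats a single mafia member. Section~\ref{s:evolution} proves the formula for $p_m(t)$. Section~\ref{s:general} deduces the formula for $w(n,m)$ and its asymptotics, and Section~\ref{s:remarks} contains closing remarks. The appendix derives the limit for $m$ of order $\sqrt n$, which is not needed for the exact results.

\section{Model}
\label{s:model}

A state $(n,m)$ consists of $n$ living players, $m$ of them in the mafia. In one turn a uniformly chosen player is lynched, and then a citizen is killed. The next state is therefore $(n-2,m-1)$ with probability $m/n$, and $(n-2,m)$ otherwise. A mafia with a strict majority cannot lose. As in \cite[Eq.~(2)]{Migdal}, the winning chance of the mafia is thus defined for integers $n,m\ge0$ by
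\begin{equation}
w(n,m)=
\begin{cases}
0 & \text{if } m=0,\\
1 & \text{if } 2m>n,\\
\left(1-\frac mn\right)w(n-2,m)+\frac mn\,w(n-2,m-1) & \text{otherwise.}
\end{cases}
\label{eq:w}
\end{equation}

To follow the game in time, start from the state $(N,M)$. If the mafia dies out, we keep removing two citizens per turn, which does not change the number of mafia members. As in \cite[Eq.~(13)]{Migdal}, we define $p_m(t)$ for $m\ge0$ and $0\le 2t\le N$ by $p_m(0)=\delta_{mM}$ and
\begin{equation}
p_m(t+1)=\left(1-\frac{m}{N-2t}\right)p_m(t)+\frac{m+1}{N-2t}\,p_{m+1}(t).
\label{eq:p}
\end{equation}
In other words, $p_m(t)$ is the total weight of all \emph{histories} $M=m_0,m_1,\dots,m_t=m$, where each step has $m_{s+1}=m_s-1$ or $m_{s+1}=m_s$. These two kinds of step have weights $m_s/(N-2s)$ and $1-m_s/(N-2s)$, respectively, and the weight of a history is the product over its steps.

The number of citizens, $N-2s-m_s$, decreases along a history. If $m\le N-2t$ it never becomes negative, so $p_m(t)$ is the probability of being in the state $(N-2t,m)$ after $t$ turns. For larger $m$ the number $p_m(t)$ is only formal. The proof below covers both cases at once.

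Throughout, we write $\eps=n\bmod 2$.

\section{Game with one mafia member}
\label{s:one}

A lone mafia member wins by escaping $\lfloor n/2\rfloor$ lynchings. Indeed, \eqref{eq:w} gives
\begin{equation}
w(n,1)=\left(1-\frac1n\right)\left(1-\frac1{n-2}\right)\cdots\left(1-\frac1{\eps+2}\right)=\frac{(n-1)!!}{n!!}.
\label{eq:one}
\end{equation}
Wallis's formula says that $\sqrt n\,(n-1)!!/n!!\to\sqrt{2/\pi}$ along even $n$. Since $w(n,1)\,w(n-1,1)=1/n$, along either parity we have
\begin{equation}
\sqrt n\;w(n,1)\longrightarrow c_\eps=\left(\frac\pi2\right)^{\eps-1/2}.
\label{eq:wallis}
\end{equation}

For the general game we need the same product with $i$ in place of $1$:
\begin{equation}
q_i(N,t)=\prod_{s=0}^{t-1}\left(1-\frac{i}{N-2s}\right).
\label{eq:q}
\end{equation}
In the notation of \cite{Migdal}, for $0\le i\le N$ this is
\begin{equation}
q_i(N,t)=\frac{(N-2t)!!}{N!!}\,\frac{(N-i)!!}{(N-2t-i)!!}.
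\label{eq:df}
\end{equation}
Here $1/k!!$ is extended to negative $k$ by the rule $1/(k-2)!!=k/k!!$, so that it vanishes for negative even $k$.

\section{Evolution}
\label{s:evolution}

\subsection{Discrete time}

We recall the inclusion--exclusion principle \cite[Section~IV.3]{Feller}. Given $M$ events, let $S_i$ be the sum of the probabilities of their $i$-fold intersections, with $S_0=1$. Then exactly $m$ of the events occur with probability
\begin{equation}
\sum_{i=m}^M(-1)^{i-m}\binom im S_i .
\label{eq:ie}
\end{equation}

\begin{theorem}[{\cite[Eq.~(14)]{Migdal}}]
\label{t:p}
For all nonnegative integers $N,M,m,t$ with $2t\le N$,
\begin{equation}
p_m(t)=\sum_{i=m}^M(-1)^{i-m}\binom im\binom Mi\,q_i(N,t).
\label{eq:psol}
\end{equation}
\end{theorem}

\begin{proof}
Fix $M$, $m$ and $t$, and suppose first that $N>M+2t$. The citizens cannot run out within $t$ turns, so $p_m(t)$ is the probability that exactly $m$ mafia members survive these turns. Consider any $i$ given mafia members. They are safe at night, and if all of them are alive after $s$ turns, the next lynching misses them with probability $1-i/(N-2s)$. Hence they all survive $t$ turns with probability $q_i(N,t)$. So \eqref{eq:psol} is \eqref{eq:ie} with $S_i=\binom Mi q_i(N,t)$.

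Now let $N$ vary. By \eqref{eq:p} and \eqref{eq:q}, both sides of \eqref{eq:psol} are rational functions of $N$, with denominator $N(N-2)\cdots(N-2t+2)$. They agree for infinitely many $N$, so they agree whenever this denominator is nonzero, and in particular for $N\ge2t$.
\end{proof}

In the same way, linearity of expectation gives the mean $\sum_m m\,p_m(t)=M\,q_1(N,t)$, first for large $N$ and then for all $N\ge 2t$. This is \cite[Eq.~(16)]{Migdal}.

\subsection{Continuous time approximation}

Following individual mafia members also solves the continuous analogue of \eqref{eq:p} considered in \cite{Migdal}:
\[
\frac{d}{dt}\tilde p_m(t)=-\frac{m}{N-2t}\,\tilde p_m(t)+\frac{m+1}{N-2t}\,\tilde p_{m+1}(t),
\qquad 0\le m\le M,\quad 0\le t<\frac N2,
\]
with $\tilde p_{M+1}=0$ and $\tilde p_m(0)=\delta_{mM}$. These are the forward equations for the number of survivors among $M$ individuals who die independently at rate $1/(N-2t)$. Each of them is alive at time $t$ with probability
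\[
r=\exp\left(-\int_0^t\frac{ds}{N-2s}\right)=\sqrt{1-\frac{2t}{N}}.
\]
Therefore $\tilde p_m(t)=\binom Mm r^m(1-r)^{M-m}$, which is \cite[Eq.~(19)]{Migdal}. The same reading of this binomial law appears in \cite{Stock}.

\section{General solution}
\label{s:general}

The citizens win exactly when the whole mafia is lynched within $\lfloor n/2\rfloor$ days, so the winning chance is a special case of Theorem~\ref{t:p}. From now on we abbreviate $q_i=q_i(n,\lfloor n/2\rfloor)$.

\begin{theorem}[{\cite[Eq.~(23)]{Migdal}}]
\label{t:w}
For all integers $n,m\ge0$,
\begin{equation}
w(n,m)=1-\sum_{i=0}^m(-1)^i\binom mi\,q_i .
\label{eq:wsol}
\end{equation}
For $m\le n$, by \eqref{eq:df}, this reads
\[
w(n,m)=1-\sum_{i=0}^m(-1)^i\binom mi\frac{(n-i)!!}{n!!\,\bigl((n\bmod2)-i\bigr)!!}.
\]
\end{theorem}

\begin{proof}
By Theorem~\ref{t:p} with $(N,M)=(n,m)$, the sum in \eqref{eq:wsol} is $p_0(\lfloor n/2\rfloor)$. This is the total weight $v(n,m)$ of the histories that go from $m$ to $0$ in $\lfloor n/2\rfloor$ steps. If $m=0$ there is one such history, of weight $1$. If $2m>n$ there is none. Otherwise, splitting off the first step gives $v(n,m)=(1-\frac mn)\,v(n-2,m)+\frac mn\,v(n-2,m-1)$. Thus $1-v$ satisfies the definition \eqref{eq:w} of $w$.
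\end{proof}

For example, $n=6$ gives $q_1=\frac5{16}$, $q_2=0$ and $q_3=-\frac1{16}$, so
\[
w(6,3)=3q_1-3q_2+q_3=\tfrac78 .
\]
This is correct, because the citizens need three successful lynchings in a row, which has probability $\frac36\cdot\frac24\cdot\frac12=\frac18$. Note that $q_3$ is negative. At the end of a game the $q_i$ need not be probabilities, and this is why we applied inclusion--exclusion to a larger game.

The asymptotic formula of \cite{Migdal} follows at once.

\begin{corollary}[{\cite[Eq.~(24)]{Migdal}}]
For fixed $m\ge1$ and $n\to\infty$,
\[
w(n,m)=m\,\frac{(n-1)!!}{n!!}+O\!\left(\frac1n\right)\sim\left(\frac\pi2\right)^{(n\bmod2)-1/2}\frac{m}{\sqrt n}.
\]
\end{corollary}

\begin{proof}
The product $q_i$ has denominator $n!!$ and numerator $(n-i)(n-2-i)\cdots(\eps+2-i)$. Replacing $i$ by $i+2$ drops the first factor of the numerator and appends one at the end, so
\begin{equation}
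(n-i)\,q_{i+2}=(\eps-i)\,q_i .
\label{eq:shift}
\end{equation}
Since $q_0=1$ and $0<q_1\le1$, it follows that $q_i=O(1/n)$ for each fixed $i\ge2$. Now use \eqref{eq:wsol}, \eqref{eq:one} and \eqref{eq:wallis}.
\end{proof}

A balanced game needs $m$ to grow with $n$, and then the higher terms matter. Appendix~\ref{a:limit} takes them into account.

\begin{proposition}
\label{t:limit}
Let $n\to\infty$ with fixed parity $\eps$, and let $m/\sqrt n\to x\in(0,\infty)$. Then $1-w(n,m)\to V_\eps(x)$, where
\[
V_0(x)=\sqrt{\frac2\pi}\int_x^\infty e^{-u^2/2}\,du,
\qquad
V_1(x)=\int_x^\infty(u-x)\,e^{-u^2/2}\,du .
\]
\end{proposition}

We claim no novelty for these limits. The even case is in \cite{Huang}, and the odd case is presumably in the working paper cited there. Each $V_\eps$ decreases continuously and strictly from $1$ to $0$, so exactly one value of $x$ gives an asymptotically fair game. Numerically, it is about $0.67$ for even $n$ and $0.49$ for odd $n$. The heuristic values $0.63$ and $0.40$ of \cite[Eq.~(25)]{Migdal} come from keeping only the linear term of $1-V_\eps$.

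\section{Further remarks}
\label{s:remarks}

In a common variant the mafia already wins at a tie, so that the condition $2m>n$ in \eqref{eq:w} becomes $2m\ge n$. For $n\ge1$, the statement \eqref{eq:wsol} and its proof carry over with $\lfloor(n-1)/2\rfloor$ in place of $\lfloor n/2\rfloor$.

The argument relies on two features of the model: the number of players on each day is known in advance, and the lynching is uniform. It does not apply as it stands to games with detectives or with informed voting.

\appendix

\section{Limit for a mafia of order $\sqrt n$}
\label{a:limit}

We prove Proposition~\ref{t:limit}. We may assume $m\le n$. Put $a_i=\binom mi q_i$, so that $1-w(n,m)=\sum_{i\ge0}(-1)^ia_i$. We have $a_0=1$, and $a_1\to c_\eps x$ by \eqref{eq:wallis}. For $i+2\le m$, equation \eqref{eq:shift} gives
\begin{equation}
a_{i+2}=\frac{(m-i)(m-i-1)}{n-i}\cdot\frac{\eps-i}{(i+1)(i+2)}\;a_i ,
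\label{eq:ratio}
\end{equation}
while $a_{i+2}=0$ for $i+2>m$.

The first fraction in \eqref{eq:ratio} is at most $m^2/n$, and the second is at most $1/(i+2)$ in absolute value. Choose a constant $K$ that bounds both $m^2/n$ and $a_1$. Then $|a_i|\le K^{\lceil i/2\rceil}/i!!$ for all $i$. This bound is summable, so we may pass to the limit term by term.

For fixed $i$ the first fraction tends to $x^2$. Hence $a_i\to\beta_ix^i$, where
\[
\beta_0=1,\qquad \beta_1=c_\eps,\qquad (i+1)(i+2)\,\beta_{i+2}=(\eps-i)\,\beta_i .
\]
So $1-w(n,m)$ tends to the entire function $V(x)=\sum_i(-1)^i\beta_ix^i$, and the relations above say that
\[
V(0)=1,\qquad V'(0)=-c_\eps,\qquad V''=\eps V-xV'.
\]
This initial value problem has a unique solution, and $V_\eps$ solves it. Indeed, $V_0'=-c_0e^{-x^2/2}$ gives $V_0''=-xV_0'$. Likewise, $V_1'=-\int_x^\infty e^{-u^2/2}\,du$ gives $V_1''=e^{-x^2/2}=V_1-xV_1'$. The initial values follow from $\int_0^\infty e^{-u^2/2}\,du=\sqrt{\pi/2}$ and $\int_0^\infty ue^{-u^2/2}\,du=1$. \qed

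\end{document}
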